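\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathfrak{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\st}{\sigma^{\star}}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\gm}{gm}
\DeclareMathOperator{\hel}{hel}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[The Exact Asymptotic Ordering Error]{The Exact Asymptotic Ordering Error for Graphons With Boundary Decay}
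\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The vertices of a graph sampled from a Robinson graphon $w$ have a hidden linear order. Janssen, Lin and Smith showed that, if $w$ vanishes like a power $\alpha\in(0,1)$ of the distance to the boundary of its support, then a coarse ordering can be refined until every rank is correct to within $n^{\alpha/(1+\alpha)+\epsilon}$. We determine the optimal error together with its leading constant. For regular boundaries the optimum is $(K(w)+o(1))\,n^{\alpha/(1+\alpha)}(\log n)^{1/(1+\alpha)}$, with $K(w)$ explicit. It is attained in cubic time from the graph alone, and an estimator that knows $w$ cannot do better. The requirement that the output be a permutation affects the constant, and we also find the optimal constant without this requirement. With no regularity assumption, we show that the same rate is attainable and optimal up to constants for every graphon covered by the theorem of Janssen, Lin and Smith.
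\end{abstract}

\maketitle

\section{Introduction}

In the \emph{seriation} problem, one observes noisy similarities between objects and tries to arrange the objects on a line so that similar ones are close. A standard model for binary similarities starts from a \emph{graphon}, that is, a symmetric measurable function $w:[0,1]^2\to[0,1]$. A graph $G\sim w$ on $V=[n]$ is generated in two steps:
\begin{enumerate}
\item Draw independent uniform \emph{positions} $U_1,\dots,U_n\in[0,1]$.
\item Given the positions, join each pair $i\neq j$ independently with probability $w(U_i,U_j)$.
\end{enumerate}
The graphon is \emph{Robinson} if $w(x,y)\le\min\{w(x,z),w(z,y)\}$ whenever $x<z<y$. Only $G$ is observed, and the goal is to estimate the true ranks $\st(i)=|\{j:U_j\le U_i\}|$, up to reversal.

For smooth graphons one expects errors of roughly $\sqrt n$ ranks. Janssen and Smith \cite{JS} found that far smaller errors are possible when $w$ jumps to zero at the boundary of its support. Janssen, Lin and Smith \cite{JLS} extended this to graphons that decay to zero like a power $\alpha\in(0,1)$. Their main result \cite[Theorem 3.13]{JLS} gives error $O(n^{\alpha/(1+\alpha)+\epsilon})$ for each $\epsilon>0$. Their algorithm must be given $\alpha$, a further constant of the graphon, and a coarse ordering procedure, and they prove no lower bound. In this paper we find the smallest achievable error up to a factor $1+o(1)$.

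\subsection{Main Contributions}

The running example of \cite{JLS}, which we also use for illustration, is
\begin{equation}\label{eq:example}
w(x,y)=p\Big(1-\frac{|x-y|}{\rho}\Big)_+^{\alpha},\qquad 0<p\le1,\quad 0<\rho<\tfrac12,\quad 0<\alpha<1 .
\end{equation}
Our results hold for nonparametric classes, in which $w$ need not be a function of $|x-y|$. We use the loss of \cite{JLS}, extended to real-valued estimates.

\begin{defn}[Ordering Error]
The \emph{error} of $\sigma:V\to\RR$ is
\[
\DD(\sigma)=\min\Big\{\max_i|\sigma(i)-\st(i)|,\ \max_i|n+1-\sigma(i)-\st(i)|\Big\}.
\]
\end{defn}

Throughout the paper,
\[
L=\log n,\qquad \tau=(L/n)^{1/(1+\alpha)},\qquad\text{so that}\quad n\tau=n^{\frac{\alpha}{1+\alpha}}(\log n)^{\frac1{1+\alpha}} .
\]

\subsection*{The Optimal Constant}
Our main result combines Theorems \ref{thm:sharp} and \ref{thm:lower}.

\begin{theorem}\label{thm:main}
Let $w$ have a regular boundary with decay rate $\alpha\in(0,1)$ (Assumption \ref{as:regular}), and let $K=K(w)$ be the constant in \eqref{eq:K}. Algorithm \ref{alg:sharp}, whose only input is $G$, returns in time $O(n^3)$ a permutation $\hat\sigma$ with
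\[
\DD(\hat\sigma)/(n\tau)\longrightarrow K\quad\text{in probability}.
\]
For each $\kappa<K$, every permutation-valued estimator, even one that knows $w$, has error greater than $\kappa n\tau$ with probability tending to one. For the graphons \eqref{eq:example},
\begin{equation}\label{eq:Kexample}
K=\left(\frac{(1+\alpha)\,\rho^{\alpha}\sin(\pi\alpha)}{\pi\alpha\,p}\right)^{1/(1+\alpha)} .
\end{equation}
\end{theorem}

The algorithm also returns a number $\hat D$ that, with high probability, bounds its error and is asymptotically equal to it.

The constant $K$ cannot be found by treating the vertices one at a time. If the estimated ranks need not form a permutation, the optimal constant is a second explicit number $K_0\le K$. For \eqref{eq:example} the inequality is strict, and $K/K_0\approx1.48$ when $\alpha=1/2$. The reason is that the neighborhood of a vertex near an end of $[0,1]$ has only one boundary, so the best guess for its rank is shifted in one direction. A permutation cannot shift a long run of vertices in the same direction. For these vertices, the constraint replaces a Chernoff information by a Kullback--Leibler divergence.

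\subsection*{The Optimal Rate}
The first stage of the algorithm needs much weaker assumptions. The following combines Theorem \ref{thm:rate}, Theorem \ref{thm:lower} and Lemma \ref{lem:implies}.

\begin{theorem}\label{thm:mainrate}
Let $w$ be a Robinson graphon comparable to the power $\alpha\ge0$ of the distance to a bi-Lipschitz boundary (Assumption \ref{as:decay}). Algorithm \ref{alg:order}, whose only input is $G$, has error $O(n\tau)$ with probability at least $1-1/n$ for large $n$. Every graphon covered by \cite[Theorem 3.13]{JLS} satisfies this assumption, and for each of those graphons every estimator has error $\Omega(n\tau)$ with probability tending to one.
\end{theorem}

We do not identify a leading constant for irregular boundaries. Theorem \ref{thm:main} is also purely asymptotic: the $o(1)$ terms in its proof decay very slowly.

\subsection{Related Work}

The closest papers are \cite{JS,JLS}. We take from them the idea of comparing two vertices through their extreme neighbors in an independently ordered sample, and of repeating the comparison on growing samples. They use a bounded number of rounds with prescribed thresholds. We use about $\log\log n$ rounds of a comparison that needs no knowledge of $w$. At $\alpha=0$, Theorem \ref{thm:mainrate} gives error $O(\log n)$, where \cite[Theorem 2]{JS} gives $n^\epsilon$.

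For bi-Lipschitz similarities the optimal error has order $\sqrt{n\log n}$ \cite{GIV,IGV}. The algorithm of \cite{IGV} also compares one-sided neighbor counts and aggregates the comparisons by counting wins. Our initialization is a noisy version of the breadth-first ordering of unit interval graphs in \cite{CKNOS}.

Locating one vertex, when all other positions are known, resembles estimating the location of a density that vanishes like a power. The rate $n^{-1/(1+\alpha)}$ for that problem is classical \cite{IH}. Hayashi \cite{H1,H2} computed the limiting R\'enyi divergences and the corresponding large deviation bounds. The function $J$ below and the form of $K_0$ correspond to his results. The Kullback--Leibler term in $K$ is analogous to Bahadur's bound for consistent estimators, reviewed in \cite{H1}, with the permutation constraint playing the role of consistency.

Finally, Abbe and Sandon \cite{AS1,AS2} reach sharp thresholds in block models by labeling most vertices correctly and then testing each degree profile against estimated means. Our second stage follows this plan, and $\chi_\lambda$ below is the integrand of their Chernoff--Hellinger divergence. We turn the tests into simultaneous confidence sets for the ranks and pass these to an assignment problem.

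\subsection{Guide to Paper}
Section \ref{sec:notation} states the assumptions and defines the constants. Section \ref{sec:order} attains the optimal rate and Section \ref{sec:sharp} the optimal constant. Section \ref{sec:lower} proves the lower bounds. The appendices contain the deterministic calculations.

\section{Notation}\label{sec:notation}

\subsection{General Notation}

Statements are for sufficiently large $n$, and \emph{w.h.p.} means with probability tending to one. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. We read $z_+^0$ as $\mathbf 1_{z>0}$.

Let $U_{(s)}$ be the position of the vertex with true rank $s$. For $S,T\subset V$ and $I\subset\RR$, put
\[
S[I]=\{k\in S:U_k\in I\},\qquad N_T(i)=|\{k\in T:k\text{ is adjacent to }i\}|,\qquad \mu_T(x)=\sum_{k\in T}w(x,U_k).
\]
An ordering $\sigma$ of $S$ has \emph{precision} $d$ if $\sigma(i)<\sigma(j)$ whenever $U_j-U_i>d$. \emph{Reflection} replaces each $U_i$ by $1-U_i$ and $w(x,y)$ by $w(1-x,1-y)$. It leaves $G$ unchanged.

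For $a,b\ge0$ let $\kl(a,b)=a\log(a/b)-a+b$, with $\kl(0,b)=b$ and $\kl(a,0)=\infty$ for $a>0$. For $\lambda\in[0,1]$ let $\gm_\lambda(a,b)=a^\lambda b^{1-\lambda}$ if $ab>0$, let $\gm_\lambda(a,b)=0$ otherwise, and put
\[
\chi_\lambda(a,b)=\lambda a+(1-\lambda)b-\gm_\lambda(a,b).
\]
The functions $\kl$ and $\chi_\lambda$, $0<\lambda<1$, are nonnegative, convex, lower semicontinuous and homogeneous of degree one, and they vanish when $a=b$. In particular, they increase as $b$ moves away from $a$. For positive arguments,
\begin{gather}
\kl(a+\zeta,b+\zeta)\le\kl(a,b)\le\max(a,b)\log^2(a/b),\label{eq:klbounds}\\
\lambda\kl(v,a)+(1-\lambda)\kl(v,b)=\chi_\lambda(a,b)+\kl(v,\gm_\lambda(a,b))\ge\chi_\lambda(a,b).\label{eq:variational}
\end{gather}
The first inequality in \eqref{eq:klbounds} holds for all $a,b\ge0$, as do the identities
\begin{equation}\label{eq:tilt}
\kl(\gm_\lambda,a)=\chi_\lambda+(1-\lambda)\partial_\lambda\chi_\lambda,\qquad
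\kl(\gm_\lambda,b)=\chi_\lambda-\lambda\partial_\lambda\chi_\lambda ,
\end{equation}
in which $\gm_\lambda$ and $\chi_\lambda$ are evaluated at $(a,b)$.

\begin{lemma}\label{lem:bern}
Let $X_1,\dots,X_m$, $m\le n$, be the partial sums of independent Bernoulli variables, let $\mu_k=\EE X_k$, and let $t>0$. Then:
\begin{itemize}
\item[(a)] $\PP[\kl(X_m,\mu_m)>t]\le2e^{-t}$ and $\PP[X_m\ge t]\le(e\mu_m/t)^t$;
\item[(b)] $\PP[\max_k|X_k-\mu_k|>t]\le2\exp(-t^2/(2\mu_m+t))$;
\item[(c)] if $t\ge1$, then $\PP[\max_k|\sqrt{X_k}-\sqrt{\mu_k}|>t]\le CLe^{-t^2/10}$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is Chernoff's bound and (b) is the maximal form of Bernstein's inequality. For (c), group the indices by the least $j\ge0$ with $\mu_k\le4^jt^2$. There are $O(L)$ groups. In group $j$, the event in (c) forces $|X_k-\mu_k|>t\max(t,\sqrt{\mu_k})\ge2^{j-1}t^2$. By (b) this has probability at most $2e^{-t^2/10}$.
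\end{proof}

\subsection{Main Assumptions}

\begin{assumption}[Boundary Decay]\label{as:decay}
The graphon $w$ is Robinson. There are $\alpha\ge0$, $M\ge1$ and an increasing bijection $r:\RR\to\RR$, with inverse $\ell$, such that $r$ and $\ell$ are $M$-Lipschitz, $r(x)-x\ge1/M$ for all $x$, $\ell(1)-r(0)\ge1/M$, and
\[
M^{-1}(r(x)-y)_+^\alpha\le w(x,y)\le M(r(x)-y)_+^\alpha\qquad(0\le x\le y\le1).
\]
\end{assumption}

By the symmetry of $w$, this gives
\begin{equation}\label{eq:shape}
w(x,u)\asymp\big(\min\{r(x)-u,\ u-\ell(x)\}\big)_+^\alpha\qquad(x,u\in[0,1]).
\end{equation}
The next condition is Assumption 2.3 of \cite{JLS}, with its two constants merged. We need it only for a lower bound. Lemma \ref{lem:implies} shows that it implies Assumption \ref{as:decay}.

\begin{assumption}[Two-Sided Increments]\label{as:JLS}
The graphon $w$ is Robinson, and there are $0<\alpha<1$, $0<\rho<1/2$ and $M_0\ge1$ such that the following holds for $w$ and for its reflection. Let $r_0(x)=\sup\{u:w(x,u)>0\}$ and $x\in[0,1-\rho]$. Then $r_0(x)\ge x+\rho$. Moreover, if $x\le u<r_0(x)$, $z=r_0(x)-u$, $y\ge0$ and $0<x-y<1-\rho$, then
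\[
\frac{w(x,u)}{z^\alpha}\in[M_0^{-1},M_0],\qquad
\frac{w(x,u)-w(y,u)}{z^\alpha-(z-(x-y))_+^\alpha}\in[M_0^{-1},M_0].
\]
\end{assumption}

\begin{assumption}[Regular Boundary]\label{as:regular}
Assumption \ref{as:decay} holds with $0<\alpha<1$ and $r$ continuously differentiable. In addition:
\begin{enumerate}
\item There are continuous functions $c_+$ on $[0,\ell(1)]$ and $c_-$ on $[r(0),1]$ such that, uniformly on these intervals as $z\downarrow0$,
\[
z^{-\alpha}w(x,r(x)-z)\to c_+(x),\qquad z^{-\alpha}w(x,\ell(x)+z)\to c_-(x).
\]
\item The function $w^{1/\alpha}$ is Lipschitz, and $w(x,y)\le1-|x-y|/M$.
\end{enumerate}
\end{assumption}

Assumption \ref{as:regular} holds for \eqref{eq:example}. It also holds for any Robinson graphon with $\sup w<1$ that equals $f(x,y)(r(x)-y)_+^\alpha$ for $x\le y$, where $r$ is as in the assumption and $f$ is positive and Lipschitz. Part (2) implies that $w$ is $\alpha$-H\"older. All three assumptions are preserved by reflection, after enlarging $M$.

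\subsection{The Constants}

For $0<\alpha<1$ and $0\le\lambda\le1$, define
\[
J(\lambda)=\frac{(1-\lambda)\,\Gamma(1+\lambda\alpha)\,\Gamma(1-\alpha)}{(1+\alpha)\,\Gamma(1-\alpha+\lambda\alpha)},\qquad
J_*=\frac{\pi\alpha}{(1+\alpha)\sin(\pi\alpha)} .
\]
These are divergences between a power profile and its unit shift, as we verify in Appendix \ref{app:J}.

\begin{lemma}\label{lem:J}
We have $J(\lambda)=\int_\RR\chi_\lambda(z_+^\alpha,(z+1)_+^\alpha)\,dz$, and this may be differentiated under the integral sign. Moreover,
\[
J_*=-J'(1)=\int_\RR\kl(z_+^\alpha,(z+1)_+^\alpha)\,dz<2^{1+\alpha}J(1/2).
\]
\end{lemma}

Under Assumption \ref{as:regular}, the strengths of the two boundaries seen from $x$ are
\[
a_+(x)=c_+(x)\,r'(x)^{1+\alpha}\ \text{ for }x<\ell(1),\qquad a_-(x)=c_-(x)\,\ell'(x)^{1+\alpha}\ \text{ for }x>r(0),
\]
with $a_\pm(x)=0$ elsewhere. Put $\psi_x(\lambda)=a_+(x)J(\lambda)+a_-(x)J(1-\lambda)$ and
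\[
\cI_0(x)=2^{1+\alpha}\max_{0\le\lambda\le1}\psi_x(\lambda),\qquad
\cI(x)=\begin{cases}J_*\,a_+(x),&x\le r(0),\\ \cI_0(x),&r(0)<x<\ell(1),\\ J_*\,a_-(x),&x\ge\ell(1).\end{cases}
\]
Both functions are bounded away from zero and continuous on each of these three intervals. Define
\begin{equation}\label{eq:K}
K=\Big(\inf_{[0,1]}\cI\Big)^{-1/(1+\alpha)},\qquad K_0=\Big(\inf_{[0,1]}\cI_0\Big)^{-1/(1+\alpha)} .
\end{equation}
Lemma \ref{lem:J} gives $K_0\le K$. For \eqref{eq:example}, the nonzero values of $a_\pm$ equal $p\rho^{-\alpha}$. The lemma then gives $\inf\cI=J_*p\rho^{-\alpha}<\inf\cI_0$, which proves \eqref{eq:Kexample} and $K_0<K$. When $\alpha=1/2$, the concave function $J$ has $J'(0)<0$, so its maximum is $J(0)=2/3$, and $K/K_0=(4\sqrt2/\pi)^{2/3}$.

\section{Ordering Algorithm}\label{sec:order}

In this section $w$ satisfies Assumption \ref{as:decay}, and all constants depend only on $\alpha$ and $M$.

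\subsection{Main Ordering Algorithm}

We begin with a coarse ordering. Deleting a ball of radius two leaves a set that is nearly an end segment of the true order, and breadth-first search from this set cuts the graph into consecutive layers. For $T\subset S$, let $\overline T$ consist of $T$ and its neighbors in $S$.

\begin{algo}[$\mathit{Coarse}(S)$]\label{alg:coarse}\leavevmode
\begin{enumerate}
\item For each $v\in S$, delete from $G[S]$ all vertices within graph distance two of $v$. Let $T_0$ be a largest connected component obtained in this way.
\item For $k\ge0$, set $T_{-k-1}=\overline{T_{-k}}$ and $T_{k+1}=S\setminus\overline{S\setminus T_k}$.
\item Give each $i\in T_k\setminus T_{k+1}$ the key $\big(k,\ N_{T_{k+1}}(i)-N_{S\setminus T_k}(i)\big)$, and sort the keys lexicographically.
\end{enumerate}
\end{algo}

In all algorithms ties are broken by vertex label, and an arbitrary ordering is returned if a step is undefined.

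Next, suppose that a set $S$ of size $m$ has been ordered and that $i,j\notin S$. If a suffix $T$ of the ordering lies to the right of $U_i$, and $j$ has many more neighbors in $T$ than $i$ does, then $j$ should come after $i$. Call a prefix or suffix $T$ \emph{remote from $i$} if $|T|\ge m/L$ and $N_T(i)\le m/L^2$. The evidence that $i$ comes before $j$ is
\[
\Delta_S(i,j)=\max\Big\{0,\ \max_{\substack{T\text{ suffix}\\ \text{remote from }i}}\big(\sqrt{N_T(j)}-\sqrt{N_T(i)}\big),\ \max_{\substack{T\text{ prefix}\\ \text{remote from }j}}\big(\sqrt{N_T(i)}-\sqrt{N_T(j)}\big)\Big\}.
\]

Split $V$ by label into three \emph{children} of nearly equal size, split each child in the same way, and continue to depth $H=\lceil\log_2L\rceil$. Every set in this tree has at least $n/L^2$ elements.

\begin{algo}[$\mathit{Order}(S)$, called with $S=V$]\label{alg:order}\leavevmode
\begin{enumerate}
\item Compute $\mathit{Coarse}(S)$. If $S$ has depth $H$, return it.
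\item Compute $\mathit{Order}(S')$ for each child $S'$. Reverse it if it disagrees with $\mathit{Coarse}(S)$ on more than half of the pairs in $S'$.
\item For distinct $i,j\in S$, let $S'$ be the first child containing neither. Write $i\prec j$ if $\Delta_{S'}(i,j)>\Delta_{S'}(j,i)$.
\item Sort $S$ by the scores $\beta(j)=1+|\{i\in S:i\prec j\}|$.
\end{enumerate}
\end{algo}

The work at $S$ is $O(|S|^3)$, so the total running time is $O(n^3)$.

\subsection{One-Step Analysis}

Fix a confidence level $\Lambda\in[L,L^2]$, which the algorithm does not use, and put
\[
\eta=n^{-1/(3+2\alpha)},\qquad \gamma=\frac1{(1+\alpha)(4+2\alpha)} .
\]
For $S$ in the tree and $i\notin S$, the \emph{noise} of $i$ is
\[
\xi_S(i)=\max_T\big|\sqrt{N_T(i)}-\sqrt{\mu_T(U_i)}\big|,
\]
where $T$ ranges over the prefixes and suffixes of $\mathit{Order}(S)$.

\begin{lemma}\label{lem:event}
There is an event $\cE$ of probability at least $1-e^{-\Lambda}$ on which the following hold for every $S$ in the tree, with $m=|S|$, and every interval $I\subset[0,1]$.
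\begin{itemize}
\item[(E1)] $\big|\sqrt{|S[I]|}-\sqrt{m|I|}\big|\le C\sqrt\Lambda$.
\item[(E2)] $\big|\sqrt{N_{S[I]}(i)}-(m\int_Iw(U_i,u)\,du)^{1/2}\big|\le C\sqrt\Lambda$ for all $i\in S$.
\item[(E3)] If $i,j\in S$ (possibly equal), $|I|\ge\eta$ and $I\subset[\ell(U_i),r(U_i)]\cap[\ell(U_j),r(U_j)]$, then $i$ and $j$ have a common neighbor in $S[I]$.
\item[(E4)] $\xi_S(i)\le C\sqrt\Lambda$ for all $i\notin S$.
\end{itemize}
\end{lemma}

\begin{proof}
For intervals with endpoints in $n^{-1}\mathbb Z$, (E1) and (E2) follow from Lemma \ref{lem:bern}(c), conditioning on $U_i$ for (E2). Any other interval lies between two such intervals whose expected counts differ by $O(1)$.

In (E3), the middle half of $I$ contains a cell of the grid $(\eta/4)\mathbb Z$. On this cell both connection probabilities are at least $c\eta^\alpha$, by \eqref{eq:shape}. Given $U_i$ and $U_j$, the cell contains no common neighbor with probability at most $\exp(-cm\eta^{1+2\alpha})\le\exp(-n^c)$.

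Finally, $\mathit{Order}(S)$ is a function of $G[S]$. So (E4) follows from Lemma \ref{lem:bern}(c), given the positions and $G[S]$. A union bound over polynomially many events completes the proof.
\end{proof}

We work on $\cE$ for the rest of this section. Let $x_*=(r(0)+\ell(1))/2$. Any pair $x<y$ satisfies $x\le x_*$ or $y\ge x_*$, and reflection exchanges the two cases.

\begin{lemma}\label{lem:signal}
If $0\le x<y\le1$ and $x\le x_*$, then $r(x)\le1-1/(2M^2)$. Moreover, $(r(x),1]$ contains an interval of length at least $c(y-x)$ on which $w(y,\cdot)\ge c(y-x)^\alpha$.
\end{lemma}

\begin{proof}
We have $1-r(x)\ge(\ell(1)-x)/M\ge1/(2M^2)$. If $y\le r(x)$, take the interval of length $(y-x)/(2M^2)$ starting at $r(x)$, and use $r(y)-r(x)\ge(y-x)/M$. Otherwise take the points of $(r(x),1]$ within $1/(2M)$ of $y$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $S$ be a set of size $m$ in the tree. Suppose that $\mathit{Order}(S)$, reversed if necessary, has precision $d\in[\Lambda/m,n^{-\gamma}]$, and compute $\Delta_S$ in this orientation. Let $i,j\notin S$, $h=U_j-U_i$ and $\xi=\max\{1,\xi_S(i),\xi_S(j)\}$. There is a constant $C$ such that $\Delta_S(i,j)>\Delta_S(j,i)$ whenever
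\begin{equation}\label{eq:step}
mh\ge C\Lambda\qquad\text{and}\qquad mh^{1+\alpha}\ge C\big(\xi\sqrt{md^{1+\alpha}}+\xi^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Write $x=U_i$ and $y=U_j$.

\emph{Small noise.} We claim that a suffix $T$ remote from $j$ lies entirely to the right of $y$. Suppose instead that its least position $t$ is at most $y$. By (E1), $1-t\ge1/(2L)$. By the precision assumption, $T$ contains $S[(t+d,1]]$. The part of $(t+d,1]$ within $1/(2M)$ of $y$ has length at least $1/(3L)$, and $w(y,\cdot)\ge c$ there. Hence $\mu_T(y)\ge cm/L$, and (E4) gives $N_T(j)>m/L^2$. This contradiction proves the claim.

The Robinson property now gives $\mu_T(x)\le\mu_T(y)$, so $\sqrt{N_T(i)}-\sqrt{N_T(j)}\le2\xi$. Prefixes remote from $i$ are treated symmetrically. Thus $\Delta_S(j,i)\le2\xi$.

\emph{Large signal.} By reflection we may assume $x\le x_*$. Let $T$ be the shortest suffix containing $S[(r(x),1]]$. Then $|T|\ge cm$, and all positions in $T$ are at least $r(x)-d$. By (E1) and \eqref{eq:shape},
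\[
\mu_T(x)\le Cmd^{1+\alpha}.
\]
With (E4), this shows that $T$ is remote from $i$. We also have
\[
\mu_T(y)-\mu_T(x)\ge cmh^{1+\alpha}.
\]
Indeed, if $y<r(x)-d$, then every $k\in T$ contributes a nonnegative amount, and the interval of Lemma \ref{lem:signal} contributes at least $cmh^{1+\alpha}$ by (E1). Otherwise $h\ge1/(2M)$, and that interval gives $\mu_T(y)\ge cm$, while $\mu_T(x)=o(m)$.

By \eqref{eq:step}, $\mu_T(y)-\mu_T(x)>8\xi\sqrt{\mu_T(x)}+16\xi^2$. This says that $\sqrt{\mu_T(y)}-\sqrt{\mu_T(x)}>4\xi$, and so $\Delta_S(i,j)>2\xi$.
\end{proof}

\subsection{Multistep Analysis}

We first supply the base of the recursion.

\begin{lemma}\label{lem:coarse}
For every $S$ in the tree, $\mathit{Coarse}(S)$ or its reverse has precision $n^{-\gamma}$.
\end{lemma}

\begin{proof}
Let $m=|S|$, and let $r^k$, $k\in\mathbb Z$, denote the iterates of $r$. Call $T\subset S$ an \emph{$\epsilon$-cut at $t$} if it contains all vertices of $S$ above $t+\epsilon$ and none below $t-\epsilon$.

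\emph{The first cut.} Let $v$ have position $x$, and consider a vertex at $y\ge x$. If $y>r^2(x)$, its graph distance from $v$ exceeds two. If $y\le r^2(x)-M\eta$, then $[\ell(y),r(x)]\cap[0,1]$ has length at least $\eta$, and the distance is at most two by (E3). The same holds on the left. So the vertices that survive Step 1 form a right part, which is an $M\eta$-cut at $r^2(x)$, and a similar left part. These lie above $r(x)$ and below $\ell(x)$, so no edge joins them.

If $1-r^2(x)\ge1/(3M^2)$, the right part is connected. Indeed, its consecutive positions differ by $o(1)$ by (E1), so consecutive vertices have a common neighbor above $r^2(x)$ by (E3). Since $1-r^2(0)\ge M^{-2}$, taking $v$ to be the leftmost vertex shows that $|T_0|\ge m/(2M^2)$. After a reflection we may assume that $T_0$ lies in a right part. By (E1), that part has $1-r^2(x)\ge1/(3M^2)$, so it equals $T_0$. Hence $T_0$ is an $M\eta$-cut at some $t_0\in[2/M,1-1/(3M^2)]$.

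\emph{The other cuts.} Let $T$ be an $\epsilon$-cut at $t\le t_0$, with $\epsilon=O(\eta)$. No vertex of $\overline T$ lies below $\ell(t)-M\epsilon$. A vertex at $y>\ell(t)+M(\epsilon+2\eta)$ has $r(y)>t+\epsilon+2\eta$. It therefore belongs to $T$, or has a neighbor in $[t+\epsilon+\eta,t+\epsilon+2\eta]$ by (E3). Thus $\overline T$ is an $O(\eta)$-cut at $\ell(t)$. The reflected argument applies to complements. By induction, $T_k$ is a $C\eta$-cut at $t_k=r^k(t_0)$ for $|k|\le\lceil M\rceil+1$. At the two ends of this range, $T_k$ equals $S$ and $\emptyset$.

\emph{The keys.} Let two vertices have positions $x$ and $y>x+n^{-\gamma}$. If their first keys differ, they are ordered correctly, because $\eta=o(n^{-\gamma})$. Otherwise both positions lie in some $[a,b]=[t_k-C\eta,t_{k+1}+C\eta]$. By (E1) and (E2), their second keys are $m(f(x)+O(\eta))$ and $m(f(y)+O(\eta))$, where
\[
f(x)=\int_0^1w(x,u)\,(\mathbf 1_{u>b}-\mathbf 1_{u<a})\,du .
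\]
By the Robinson property, $f(y)-f(x)$ is the integral of $|w(y,\cdot)-w(x,\cdot)|$ over $[0,1]\setminus[a,b]$. Now $r(x)\ge b-O(\eta)$ and $\ell(y)\le a+O(\eta)$. Lemma \ref{lem:signal} or its reflection therefore gives $f(y)-f(x)\ge c(y-x)^{1+\alpha}-O(\eta)$. Since $\eta=o(n^{-\gamma(1+\alpha)})$, the second keys are in the correct order.
\end{proof}

\begin{theorem}\label{thm:rate}
Suppose that Assumption \ref{as:decay} holds, and let $L\le\Lambda\le L^2$. On $\cE$, the orderings of $V$ and of its three children have precision $C(\Lambda/n)^{1/(1+\alpha)}$, up to reversal. In particular, with probability at least $1-e^{-\Lambda}$,
\[
\DD(\mathit{Order}(V))\le Cn^{\alpha/(1+\alpha)}\Lambda^{1/(1+\alpha)} .
\]
\end{theorem}

\begin{proof}
Let $m_k=n3^{-k}$. For a large constant $C_0$, define
\[
q_H=m_Hn^{-\gamma(1+\alpha)}/\Lambda,\qquad q_{k-1}=C_0\sqrt{q_k},\qquad d_k=(q_k\Lambda/m_k)^{1/(1+\alpha)} .
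\]
Then $C_0^2\le q_k\le q_H$, so $C_0^2\Lambda/m_k\le d_k\le d_H=n^{-\gamma}$. We show by downward induction that the orderings at depth $k$ have precision $d_k$, up to reversal. Lemma \ref{lem:coarse} is the case $k=H$.

Let $S$ have depth $k-1$, and reflect so that $\mathit{Coarse}(S)$ has precision $n^{-\gamma}$. By (E1), an ordering with this precision misorders a fraction $o(1)$ of the pairs. Hence Step 2 orients all three children correctly. By (E4) and Lemma \ref{lem:step}, Step 3 correctly compares every pair at distance more than
\[
h=C(\Lambda\sqrt{q_k}/m_k)^{1/(1+\alpha)} .
\]
By (E1), each score is then within $Cm_kh$ of the true rank in $S$, and so sorting the scores gives precision $Ch$. These constants do not depend on $C_0$. Thus $Ch\le d_{k-1}$ if $C_0$ is large enough, which completes the induction.

Solving the recursion gives $q_0\le q_1\le C_0^2n^{2^{1-H}}\le e^2C_0^2$. This proves the first claim, and (E1) converts it into the bound on $\DD$.
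\end{proof}

Taking $\Lambda=L$ gives the upper bound in Theorem \ref{thm:mainrate}. Taking $\Lambda=L^2$ gives the superpolynomially small failure probability of \cite{JLS}, with a power of $\log n$ in place of $n^\epsilon$.

\section{Attaining the Optimal Constant}\label{sec:sharp}

\subsection{Overview and Main Construction}

Algorithm \ref{alg:order} has error $O(n\tau)$, but we will see that it places almost every vertex to within $o(n\tau)$. We can therefore learn from the graph how many neighbors a vertex of rank $s$ should have in each short block near the boundary of its neighborhood. Testing a vertex against these profiles gives a confidence set for its rank. We then choose the permutation that is closest to all of the confidence sets in the worst case. Put
\[
\omega=\log\log\log n,\qquad \zeta=L/\omega^2 .
\]

\begin{algo}[Optimal Ordering]\label{alg:sharp}\leavevmode
\begin{enumerate}
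\item Compute $\sigma=\mathit{Order}(V)$. Let $t_+(i)$, $t_-(i)$ and $t'(i)$ be the highest, the lowest and the $\lceil\omega L\rceil$-th highest $\sigma$-rank of a neighbor of $i$. Set $\nu=\max_i(t_+(i)-t'(i))$.
\item Let $g$ be the largest power of two not exceeding $\nu/\omega$. For $1\le b\le n/g$, form the block $B_b=\{k:(b-1)g<\sigma(k)\le bg\}$.
\item For $s\in[n]$, let $\hat\mu_b(s)$ be a median of the counts $N_{B_b}(j)$ over all $j$ with $|\sigma(j)-s|\le g/L$.
\item Let $W_i$ be the set of $b$ with $|bg-t|\le\omega\nu$ for some $t\in\{t_-(i),t_+(i)\}\cap[n/L,\,n-n/L]$. Set
\begin{gather*}
\hat\cL_i(s)=\sum_{b\in W_i}\kl\big(N_{B_b}(i)+\zeta,\ \hat\mu_b(s)+\zeta\big),\\
\cC_i=\big\{s\in[n]:|s-\sigma(i)|\le\nu,\ \hat\cL_i(s)\le(1+1/\omega)L\big\}.
\end{gather*}
\item Return a permutation $\hat\sigma$ that minimizes $\max_i\max_{s\in\cC_i}|\hat\sigma(i)-s|$, and the minimum value $\hat D$. Also return the midpoints $\hat\phi(i)=(\min\cC_i+\max\cC_i)/2$.
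\end{enumerate}
\end{algo}

Step 5 is solved by binary search on the value, with one bipartite matching problem for each value tried. The whole algorithm takes $O(n^3)$ arithmetic operations.

\begin{theorem}\label{thm:sharp}
Suppose that Assumption \ref{as:regular} holds, and fix $\kappa>K$ and $\kappa_0>K_0$. Then w.h.p.\ $\DD(\hat\sigma)\le\hat D\le\kappa n\tau$ and $\DD(\hat\phi)\le\kappa_0n\tau$.
\end{theorem}

\subsection{Analysis of the Confidence Sets}

Take $\Lambda=L$ and work on $\cE$. Reflection does not change $K$ or $K_0$, so we may assume that $\mathit{Coarse}(V)$, and hence $\sigma$, is oriented like $\st$. By (E1), intervals $I\subset[0,1]$ of length at least $\tau/L^2$ contain $(1+o(1))n|I|$ vertices, uniformly in $I$. We use this without comment to pass between differences of ranks and differences of positions.

Let $B_b^\star=\{k:(b-1)g<\st(k)\le bg\}$ be the true blocks, and write $\mu_b=\mu_{B_b^\star}$. Let $\rk(u)=|\{k:U_k\le u\}|$. The \emph{boundary zone} $Z(x)$ is the set of points of $[0,1]$ within $\omega^2\tau$ of $\ell(x)$ or $r(x)$. By \eqref{eq:shape}, (E1) and (E2),
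\begin{equation}\label{eq:zone}
w(x,\cdot)\le C\omega^2\tau^\alpha\text{ on }Z(x),\qquad \mu_{V[Z(x)]}(x)\le C\omega^4L,\qquad N_{V[Z(U_i)]}(i)\le C\omega^4L .
\end{equation}

\begin{lemma}\label{lem:scales}
Uniformly in $i$,
\[
t_+(i)=\rk(r(U_i))+O(n\tau),\qquad t_-(i)=\rk(\ell(U_i))+O(n\tau),\qquad \nu\asymp\omega^{1/(1+\alpha)}n\tau .
\]
Hence $n\tau/\omega\le g=o(n\tau)$ and $|W_i|=O(\omega^2)$. If $b\in W_i$ and $y=U_i+O(\nu/n)$, then $B_b\cup B_b^\star\subset V[Z(y)]$.
\end{lemma}

\begin{proof}
Let $v=\min\{r(U_i),1\}$ and $0<z\le1/(2M)$. By \eqref{eq:shape}, $\int_{v-z}^vw(U_i,u)\,du\ge cz^{1+\alpha}$, with a matching upper bound if $r(U_i)<1$. So by (E2), the rightmost neighbor of $i$ is within $O(\tau)$ of $v$. Likewise, the $\lceil\omega L\rceil$-th neighbor from the right is within $O(\omega^{1/(1+\alpha)}\tau)$ of $v$, and this order is exact when $r(U_i)<1$. Replacing true ranks by $\sigma$-ranks moves each order statistic by $O(n\tau)$, by Theorem \ref{thm:rate}. With the reflected argument for $t_-$, this proves the display.

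If $t_+(i)\le n-n/L$, then $r(U_i)<1$, and the blocks selected by $t_+(i)$ lie within $O(\omega\nu/n)=o(\omega^2\tau)$ of $r(U_i)$. The same holds on the left, which proves the last claim.
\end{proof}

Call $i$ \emph{quiet} if $\xi_S(i)\le L^{1/4}$ for both children $S$ of $V$ that do not contain $i$. Call $i$ \emph{typical} if it is quiet and
\begin{equation}\label{eq:typical}
|N_{V[I]}(i)-\mu_{V[I]}(U_i)|\le L^{3/4}\quad\text{for every interval }I\subset Z(U_i).
\end{equation}
Put $\delta=\tau L^{-1/8}$ and $E=L/\sqrt{\log L}=Le^{-\omega/2}$. The next lemma contains all the remaining probability estimates. Its statements do not involve $\sigma$, which is why Algorithm \ref{alg:sharp} may reuse the edges that produced $\sigma$.

\begin{lemma}\label{lem:fine}
W.h.p.\ the following hold.
\begin{itemize}
\item[(F1)] Every interval of length $\tau$ contains at most $n\tau/L^2$ vertices that are not typical.
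\item[(F2)] Every $i$ has at most $E$ neighbors in $V[Z(U_i)]$ that are not quiet.
\item[(F3)] Every $i$ has at most $E$ neighbors in any subinterval of $Z(U_i)$ of length at most $\delta$.
\item[(F4)] For every $i$ and every power of two $g\in[n\tau/\omega,n]$,
\[
\sum_{b:\,B_b^\star\subset V[Z(U_i)]}\kl\big(N_{B_b^\star}(i),\mu_b(U_i)\big)\le\Big(1+\frac1{2\omega}\Big)L ,
\]
both for the original positions and for their reflection.
\end{itemize}
\end{lemma}

\begin{proof}
In this proof we condition only on positions satisfying (E1). Then the first two bounds in \eqref{eq:zone} hold. Let $\varepsilon=\exp(-L^{1/3})$. For a child $S$ and $k\notin S$, Lemma \ref{lem:bern}(c) gives
\begin{equation}\label{eq:quiet}
\PP\big[\xi_S(k)>L^{1/4}-1\,\big|\,G[S]\big]\le\varepsilon .
\end{equation}
By Lemma \ref{lem:bern}(b), applied to each component of the zone, \eqref{eq:typical} fails with probability at most $4\exp(-cL^{1/2}/\omega^4)\le\varepsilon$.

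(F1) Consider the at most $2n\tau$ vertices in a cell of the grid $\tau\mathbb Z$. For each child $S$, the events $\{\xi_S(k)>L^{1/4}\}$, $k\notin S$, are independent given $G[S]$. The failures of \eqref{eq:typical} are also independent, because the zones of these vertices avoid the cell. By Lemma \ref{lem:bern}(a), each of the four resulting counts exceeds $n\tau/(8L^2)$ with probability at most $\exp(-n\tau/(8L^2))$. Take a union bound over the cells.

(F2) Fix $i$ and a child $S$, and condition on $G[S]$. For $k\in V[Z(U_i)]\setminus S$, consider the event that $k$ is adjacent to $i$ and $\xi_S(k)>L^{1/4}$. It depends only on the edges from $k$ to $S\cup\{i\}$, so these events are independent. Changing one edge changes $\xi_S(k)$ by at most one. By \eqref{eq:quiet}, the event thus has probability at most $\varepsilon w(U_i,U_k)$. The expected number of such $k$ is at most $C\varepsilon\omega^4L\le L^{9/10}$. By Lemma \ref{lem:bern}(a), their number exceeds $E/3$ with probability at most
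\[
(3eL^{9/10}/E)^{E/3}\le\exp(-cL\sqrt{\log L}).
\]
This allows a union bound over $i$ and $S$.

(F3) Cut $Z(U_i)$ along the grid $\delta\mathbb Z$. The expected number of neighbors of $i$ in a piece is $O(n\delta\omega^2\tau^\alpha)=O(\omega^2L^{7/8})$, so the same bound applies.

(F4) The sum has $O(\omega^3)$ independent terms. By Lemma \ref{lem:bern}(a), each term $Y$ satisfies $\EE e^{\theta Y}\le2/(1-\theta)$ for $0<\theta<1$. With $\theta=1-1/(8\omega)$, Markov's inequality bounds the failure probability by
\[
(16\omega)^{O(\omega^3)}\,n^{-\theta(1+1/(2\omega))}\le n^{-1-1/(4\omega)} .
\]
There are $O(nL)$ choices of $i$, $g$ and orientation, and $Ln^{-1/(4\omega)}\to0$.
\end{proof}

From now on we also assume (F1)--(F4). The rest of the section is deterministic.

\begin{lemma}\label{lem:sort}
Let $\phi:V\to[1,n]$ satisfy $|\phi-\st|=O(n\tau)$ on $V$ and $|\phi-\st|\le a$ on the typical vertices. Then the permutation $\sigma_\phi$ obtained by sorting $\phi$ satisfies $|\sigma_\phi-\phi|\le a+O(n\tau/L^2)$ on $V$.
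\end{lemma}

\begin{proof}
A vertex $j$ with $\phi(j)\le\phi(i)$ either has $\st(j)\le\phi(i)+a$, or is not typical and has $\st(j)=\phi(i)+O(n\tau)$. By (F1), $\sigma_\phi(i)\le\phi(i)+a+O(n\tau/L^2)$. The lower bound is symmetric.
\end{proof}

\begin{lemma}\label{lem:quiet}
Every quiet vertex $i$ has $\sigma(i)=\st(i)+O(n\delta)$.
\end{lemma}

\begin{proof}
The children of $V$ are ordered with precision $O(\tau)$. For two quiet vertices, the right side of the second condition in \eqref{eq:step} is therefore $O(L^{3/4})$. On the other hand, $n\delta^{1+\alpha}=L^{1-(1+\alpha)/8}\gg L^{3/4}$. So quiet vertices at distance more than $\delta$ are compared correctly. All pairs at distance more than $C\tau$ are also compared correctly. By (F1), the scores satisfy $\beta-\st=O(n\delta)$ on quiet vertices and $\beta-\st=O(n\tau)$ everywhere. Apply Lemma \ref{lem:sort} to $\beta$.
\end{proof}

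We now compare the statistic $\hat\cL_i$ with its ideal version
\[
\cL_i(y)=\sum_{b\in W_i}\kl\big(N_{B_b^\star}(i)+\zeta,\ \mu_b(y)+\zeta\big).
\]

\begin{lemma}\label{lem:cover}
Uniformly over $i$ and $|s-\sigma(i)|\le\nu$, we have $\hat\cL_i(s)=\cL_i(U_{(s)})+o(L/\omega)$. Moreover, $\st(i)\in\cC_i$ for every $i$.
\end{lemma}

\begin{proof}
Let $b\in W_i$, and let $j$ be any vertex with $U_j=U_i+O(\nu/n)$. By Lemma \ref{lem:scales}, $B_b\cup B_b^\star\subset V[Z(U_j)]$. By Lemma \ref{lem:quiet}, the quiet vertices of $B_b\triangle B_b^\star$ lie in two intervals of length $O(\delta)$. So (F2) and (F3) give
\begin{equation}\label{eq:counts}
N_{B_b}(j)=N_{B_b^\star}(j)+O(E).
\end{equation}

The median $\hat\mu_b(s)$ is taken over at least $g/L$ vertices, all within $O(\tau)$ of $U_{(s)}$. By (F1), all but $O(n\tau/L^2)=o(g/L)$ of them are typical. A typical $j$ among them has $U_j=U_{(s)}+O(\delta)$. By \eqref{eq:counts}, \eqref{eq:typical} and H\"older continuity,
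\[
N_{B_b}(j)=\mu_b(U_j)+O(E)=\mu_b(U_{(s)})+O(E+g\delta^\alpha).
\]
Since $g\delta^\alpha\le L^{1-\alpha/8}\le E$, we obtain $\hat\mu_b(s)=\mu_b(U_{(s)})+O(E)$.

By \eqref{eq:zone}, all arguments of $\kl$ in the two statistics lie in $[\zeta,C\omega^4L]$. There $\kl$ has Lipschitz constant $O(\omega^6)$. The statistics therefore differ by $O(\omega^8E)=o(L/\omega)$.

Finally, $|\st(i)-\sigma(i)|\le\nu$, and (F4) with \eqref{eq:klbounds} gives $\cL_i(U_i)\le(1+1/(2\omega))L$. Hence $\st(i)\in\cC_i$.
\end{proof}

\subsection{The Size of the Confidence Sets}

\begin{lemma}\label{lem:limit}
Take any sequence $n\to\infty$ of outcomes as above, with vertices $i=i_n$ and points $x_n=U_i+O(\nu/n)$ that converge to some $x$. Fix $t\ne0$, and suppose that $x_n$ and $x_n+t\tau$ lie in $[0,1]$. For a function $\Phi$, write
\[
A(\Phi)=\liminf_n\frac1L\sum_{b\in W_i}\Phi\big(\mu_b(x_n)+\zeta,\ \mu_b(x_n+t\tau)+\zeta\big).
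\]
Then $A(\kl)\ge|t|^{1+\alpha}\cI(x)$. If $t>0$ and $0<\lambda<1$, then $A(\chi_\lambda)\ge t^{1+\alpha}\psi_x(\lambda)$.
\end{lemma}

\begin{proof}
Let $\Phi$ be $\kl$ or $\chi_\lambda$. Suppose first that $r(x)<1$. For $z\in\RR$, put
\[
b(z)=\big\lceil(\rk(r(x_n))-zn\tau)/g\big\rceil .
\]
The level sets of $b(\cdot)$ are intervals of length $g/(n\tau)=g\tau^\alpha/L$. For fixed $z$ and large $n$, Lemma \ref{lem:scales} shows that $b(z)$ is among the indices in $W_i$ selected by $t_+(i)$. It also shows that all positions in $B^\star_{b(z)}$ equal $r(x_n)-(z+o(1))\tau$. Since $\zeta/(g\tau^\alpha)\le1/\omega$, Assumption \ref{as:regular}(1) gives
\[
\frac{\mu_{b(z)}(x_n)+\zeta}{g\tau^\alpha}\to c_+(x)z_+^\alpha,\qquad
\frac{\mu_{b(z)}(x_n+t\tau)+\zeta}{g\tau^\alpha}\to c_+(x)(z+r'(x)t)_+^\alpha .
\]
By homogeneity, $L^{-1}$ times the sum over the indices selected by $t_+(i)$ is the integral of $\Phi$ at these two ratios, over the corresponding values of $z$. Apply Fatou's lemma and rescale $z$ by $r'(x)$. If $\ell(x)>0$, treat the disjoint set of indices selected by $t_-(i)$ in the same way. In all cases we obtain
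\[
A(\Phi)\ge a_+(x)\int_\RR\Phi(z_+^\alpha,(z+t)_+^\alpha)\,dz+a_-(x)\int_\RR\Phi(z_+^\alpha,(z-t)_+^\alpha)\,dz,
\]
with $0\cdot\infty=0$. For $\Phi=\chi_\lambda$ and $t>0$, the right side is $t^{1+\alpha}\psi_x(\lambda)$ by Lemma \ref{lem:J}. For $\Phi=\kl$, one integral equals $|t|^{1+\alpha}J_*$ and the other is infinite. The right side is then infinite if $r(0)<x<\ell(1)$, and at least $|t|^{1+\alpha}\cI(x)$ otherwise.
\end{proof}

\begin{lemma}\label{lem:size}
Uniformly in $i$, we have $\max\cC_i-\min\cC_i\le(2K_0+o(1))n\tau$. Uniformly over typical $i$ and $s\in\cC_i$, we have $|s-\st(i)|\le(K+o(1))n\tau$.
\end{lemma}

\begin{proof}
For $b\in W_i$, the block $B_b^\star$ lies on one side of all points $y=U_i+O(\nu/n)$. By the Robinson property, $\mu_b(y)$ is monotone over this range.

Suppose that the first claim fails. Then for some $\kappa_0>K_0$ there is a sequence of outcomes, with $s,s'\in\cC_i$ and $U_{(s')}>U_{(s)}+2\kappa_0\tau$. Pass to a subsequence along which $x_n=U_{(s)}$ converges to some $x$. By Lemma \ref{lem:cover} and \eqref{eq:variational}, for each $\lambda\in(0,1)$,
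\[
\sum_{b\in W_i}\chi_\lambda\big(\mu_b(x_n)+\zeta,\mu_b(U_{(s')})+\zeta\big)\le\lambda\cL_i(x_n)+(1-\lambda)\cL_i(U_{(s')})\le(1+o(1))L .
\]
By monotonicity, replacing $U_{(s')}$ by $x_n+2\kappa_0\tau$ does not increase the left side. Lemma \ref{lem:limit} gives $(2\kappa_0)^{1+\alpha}\psi_x(\lambda)\le1$ for all $\lambda\in(0,1)$. Thus $\kappa_0^{1+\alpha}\cI_0(x)\le1$, contradicting $\kappa_0>K_0$.

Suppose that the second claim fails. Then for some $\kappa>K$ there is a sequence with $i$ typical, $s\in\cC_i$ and $|U_{(s)}-U_i|>\kappa\tau$. We may assume that $x_n=U_i$ converges to some $x$ and that $U_{(s)}-U_i$ has constant sign. By \eqref{eq:typical} and the Lipschitz bound in the proof of Lemma \ref{lem:cover},
\[
\sum_{b\in W_i}\kl\big(\mu_b(x_n)+\zeta,\mu_b(U_{(s)})+\zeta\big)=\cL_i(U_{(s)})+o(L)\le(1+o(1))L .
\]
Monotonicity and Lemma \ref{lem:limit}, with $t=\pm\kappa$, give $\kappa^{1+\alpha}\cI(x)\le1$. This contradicts $\kappa>K$.
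\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Since $\st(i)\in\cC_i$ for all $i$, we have $\DD(\hat\sigma)\le\hat D$. For the same reason, Lemma \ref{lem:size} gives $|\hat\phi-\st|\le(K_0+o(1))n\tau$.

To bound $\hat D$, it is enough to exhibit one good permutation. Let $\phi(i)=\st(i)$ if $i$ is typical, and $\phi(i)=\hat\phi(i)$ otherwise. By Lemma \ref{lem:size} and $K_0\le K$, every $s\in\cC_i$ is within $(K+o(1))n\tau$ of $\phi(i)$. By Lemma \ref{lem:sort} with $a=0$, the permutation $\sigma_\phi$ differs from $\phi$ by $o(n\tau)$. Hence $\hat D\le(K+o(1))n\tau$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $\hat\sigma:V\to\RR$ be any estimator computed from $G$, $w$ and independent randomness.
\begin{itemize}
\item[(a)] Under Assumption \ref{as:JLS}, there is $c=c(w)>0$ such that $\DD(\hat\sigma)>cn\tau$ w.h.p.
\item[(b)] Under Assumption \ref{as:regular}, $\DD(\hat\sigma)>\kappa n\tau$ w.h.p.\ for each $0<\kappa<K_0$.
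\item[(c)] Under Assumption \ref{as:regular}, if $\hat\sigma$ is a permutation, then $\DD(\hat\sigma)>\kappa n\tau$ w.h.p.\ for each $0<\kappa<K$.
\end{itemize}
\end{theorem}

\subsection{Moving One Vertex}

For a target error $D$, let $\cS=\{\max_i|\hat\sigma(i)-\st(i)|\le D\}$. It is enough to prove $\PP[\cS]\to0$, because the same argument applies to $n+1-\hat\sigma$.

Fix a shift $h\asymp\tau$. If $U_i\le1-h$, let $U^i$ be the vector of positions $U$ with $U_i$ replaced by $U_i+h$. Let $s_i$ be the rank of $i$ under $U^i$, and put $R_i=\PP[G\mid U^i]/\PP[G\mid U]$. Sums over $i$ below are restricted to such vertices. By (E1), w.h.p.
\begin{equation}\label{eq:shift}
s_i=\st(i)+(1+o(1))nh\quad\text{uniformly in }i .
\end{equation}

\begin{lemma}\label{lem:switch}
We have $\EE\big[\mathbf 1_{\cS}\sum_iR_i\,\mathbf 1\{|\hat\sigma(i)-s_i|>D+1\}\big]\le1$.
\end{lemma}

\begin{proof}
We may fix the estimator's own randomness. Let $\cS_i$ be the event that $i$ is the only vertex whose estimated rank is wrong by more than $D+1$. Moving $i$ changes every other true rank by at most one. So if $(U,G)\in\cS$ and $|\hat\sigma(i)-s_i|>D+1$, then $(U^i,G)\in\cS_i$. The $i$-th term is therefore at most
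\[
\int_{U_i\le1-h}\sum_G\PP[G\mid U^i]\,\mathbf 1_{\cS_i}(U^i,G)\,dU\le\PP[\cS_i].
\]
The events $\cS_i$ are disjoint, so these probabilities sum to at most one.
\end{proof}

Let $P_i$ and $P_i'$ be the laws of the edges at $i$ given $U$ and $U^i$. Their \emph{overlap} is
\[
o_i=\sum\min(P_i,P_i')=\EE[\min(R_i,1)\mid U].
\]

\begin{lemma}\label{lem:overlap}
If $\sum_io_i\to\infty$ in probability, then $\DD(\hat\sigma)>(\frac12-\epsilon)nh$ w.h.p.\ for every $\epsilon>0$.
\end{lemma}

\begin{proof}
Condition on $U$, and let $Y_i=\min(R_i,1)$. Write $A_{ij}$ for the edge indicators, and let $v_{ij}$ be the variance of $\EE[Y_i\mid A_{ij}]$. The variables $Y_i$ and $Y_j$ share only the edge $ij$, so their covariance is at most $\sqrt{v_{ij}v_{ji}}\le(v_{ij}+v_{ji})/2$. The edges are independent, so Bessel's inequality gives $\sum_jv_{ij}\le\Var Y_i\le o_i$. Thus $\Var(\sum_iY_i)\le2\sum_io_i$. By Chebyshev's inequality, $\sum_iR_i\to\infty$ in probability.

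Take $D=(\frac12-\epsilon)nh$. When $\cS$ and \eqref{eq:shift} hold, all the indicators in Lemma \ref{lem:switch} equal one. That lemma then forces $\PP[\cS]\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
Let $\hel(p,p')=1-\sqrt{pp'}-\sqrt{(1-p)(1-p')}$, and fix a closed interval $X\subset(\rho,1-\rho)$ of positive length. For $U_i\in X$, put $H_{ik}=\hel(w(U_i,U_k),w(U_i+h,U_k))$. By Lemma \ref{lem:hellinger}, $H_{ik}\le1/2$ and $\EE[H_{ik}\mid U_i]\le Ch^{1+\alpha}$. The Cauchy--Schwarz inequality gives
\[
o_i\ge\tfrac12\Big(\sum\sqrt{P_iP_i'}\Big)^2=\tfrac12\prod_{k\ne i}(1-H_{ik})^2\ge\tfrac12\exp\Big(-4\sum_{k\ne i}H_{ik}\Big).
\]
Take $h=c\tau$ with $c$ small. Given $U_i$, the last sum then has mean and variance at most $L/16$, so it is at most $L/8$ with probability $1-o(1)$. By Markov's inequality, w.h.p.\ all but $o(n)$ vertices of $V[X]$ have $o_i\ge n^{-1/2}/2$. Apply Lemma \ref{lem:overlap}.
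\end{proof}

\subsection{The Exact Exponents}

We now assume that Assumption \ref{as:regular} holds.

\begin{lemma}\label{lem:tilt}
Fix $x\in(0,1)\setminus\{r(0),\ell(1)\}$, $\lambda\in[0,1]$ and $t>0$, and let $h=t\tau$. Put $p=w(x,\cdot)$, $p'=w(x+h,\cdot)$ and $q=\gm_\lambda(p,p')$. Set $U_i=x$, draw the other positions uniformly, and draw the edges at $i$ from the law $Q$ that includes each edge $ik$ independently with probability $q(U_k)$. Then, in probability,
\[
\frac1L\log\frac{Q}{P_i}\to t^{1+\alpha}\big(\psi_x(\lambda)+(1-\lambda)\psi_x'(\lambda)\big),\qquad
\frac1L\log\frac{Q}{P_i'}\to t^{1+\alpha}\big(\psi_x(\lambda)-\lambda\psi_x'(\lambda)\big).
\]
\end{lemma}

\begin{proof}
We treat $P_i$; the proof for $P_i'$ is the same. The log-likelihood ratio is a sum of $n-1$ independent, identically distributed terms. Their mean and second moment are
\[
\int_0^1\kl(q,p)+\int_0^1\kl(1-q,1-p)\quad\text{and}\quad\int_0^1q\log^2\frac qp+\int_0^1(1-q)\log^2\frac{1-q}{1-p}.
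\]
Note that $q$ lies between $p$ and $p'$.

\emph{The first integrals.} The set where exactly one of $p,p'$ vanishes has length $O(\tau)$. There $q=0$ and $p,p'=O(\tau^\alpha)$. Where both are positive, write $z\tau=\min\{r(x)-u,u-\ell(x+h)\}$. By \eqref{eq:shape}, both lie between $c(z\tau)^\alpha$ and $C((z+1)\tau)^\alpha$. Since $w^{1/\alpha}$ is Lipschitz, $|\log(p/p')|\le\log(1+C/z)$. Hence
\begin{equation}\label{eq:dominate}
\max(p,p')\log^2(p/p')\le C\tau^\alpha(z+1)^\alpha\log^2(1+C/z),
\end{equation}
which is integrable over $z\in(0,\infty)$ because $\alpha<1$. It follows that $\int q\log^2(q/p)=O(\tau^{1+\alpha})$.

By \eqref{eq:klbounds}, the bound \eqref{eq:dominate} also dominates $\kl(q,p)$. If $r(x)<1$, then at $u=r(x)-z\tau$ the pair $\tau^{-\alpha}(p,p')$ tends to $c_+(x)(z_+^\alpha,(z+r'(x)t)_+^\alpha)$. If $\ell(x)>0$, then at $u=\ell(x+h)+z\tau$ it tends to $c_-(x)((z+\ell'(x)t)_+^\alpha,z_+^\alpha)$. A boundary outside $[0,1]$ contributes nothing in the limit. Dominated convergence, \eqref{eq:tilt} and Lemma \ref{lem:J} give
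\[
\tau^{-1-\alpha}\int_0^1\kl(q,p)\to t^{1+\alpha}\big(\psi_x(\lambda)+(1-\lambda)\psi_x'(\lambda)\big).
\]

\emph{The second integrals.} We show that both are $o(\tau^{1+\alpha})$. For $0<\theta\le1$ and $v\ge0$ we have $(1+v)\log^2(1+v)\le C_\theta v^{1+\theta}$. With \eqref{eq:klbounds} and Assumption \ref{as:regular}(2), this bounds both integrands by
\[
C_\theta\,|p-p'|^{1+\theta}\min\{|u-x|,|u-x-h|\}^{-\theta}.
\]
For $|u-x|\le1/(2M)$ we have $|p-p'|\le Ch$, and any $\theta\in(\alpha,1)$ gives a contribution $O(h^{1+\theta})$. Elsewhere take $\theta=1$, so that the contribution is $O(\int(p-p')^2)$. The set where $pp'=0$ contributes $O(\tau^{1+2\alpha})$ to this integral. On the rest, $(p-p')^2$ is at most $\max(p,p')$ times the left side of \eqref{eq:dominate}. The extra factor is bounded and tends to zero for fixed $z$, so dominated convergence gives $o(\tau^{1+\alpha})$.

Since $n\tau^{1+\alpha}=L$, the sum has the asserted mean up to $o(L)$, and variance $O(L)$. Chebyshev's inequality completes the proof.
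\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
Choose $\kappa'\in(\kappa,K_0)$. By piecewise continuity, there are $\epsilon>0$ and a closed interval $X\subset(0,1)\setminus\{r(0),\ell(1)\}$ of positive length on which $(\kappa')^{1+\alpha}\cI_0\le1-2\epsilon$. Take $h=2\kappa'\tau$.

For $x\in X$, let $\lambda$ maximize $\psi_x$ on $[0,1]$. Then $(1-\lambda)\psi_x'(\lambda)\le0\le\lambda\psi_x'(\lambda)$, so both limits in Lemma \ref{lem:tilt} are at most $1-2\epsilon$. Given $U_i=x$, the other positions are therefore w.h.p.\ such that
\[
Q\big[\min(P_i,P_i')\ge n^{\epsilon-1}Q\big]\ge\tfrac12 ,
\]
and then $o_i\ge n^{\epsilon-1}/2$. Integrating over $x$ and using Markov's inequality, we see that w.h.p.\ this holds for all but $o(n)$ vertices of $V[X]$. Lemma \ref{lem:overlap} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(c)]
Choose $\kappa'\in(\kappa,K)$ and a point $x$ with $(\kappa')^{1+\alpha}\cI(x)<1$. If $r(0)<x<\ell(1)$, then $\kappa<K_0$ and part (b) applies. Otherwise, after a reflection, there are $\epsilon>0$ and a closed interval $X\subset(0,r(0))$ of positive length on which $(\kappa')^{1+\alpha}J_*a_+\le1-2\epsilon$. Take $h=\kappa'\tau$ and $D=\lfloor\kappa n\tau\rfloor$.

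Apply Lemma \ref{lem:tilt} with $\lambda=1$ at points of $X$. There $p'>0$ wherever $p>0$, so $Q=P_i$. The lemma says that $-L^{-1}\log R_i\to(\kappa')^{1+\alpha}J_*a_+(x)$ in probability, given $U_i=x$. As before, w.h.p.
\begin{equation}\label{eq:manyR}
R_i\ge n^{\epsilon-1}\quad\text{for all but $o(n)$ vertices }i\in V[X].
\end{equation}

We now use the permutation constraint. On $\cS$, for each $s$, the $s$ estimated ranks of the vertices with $\st(i)\le s$ include all of $1,\dots,s-D$ and do not exceed $s+D$. Hence
\[
0\le\sum_{i:\,\st(i)\le s}(\hat\sigma(i)-\st(i))\le D^2 .
\]
The set $V[X]$ is an interval of true ranks, and w.h.p.\ it has at least $cn$ elements. So the average of $\hat\sigma-\st$ over $V[X]$ is at most $D^2/(cn)=o(D)$. Fix $\theta>0$ with $(1+\theta)\kappa<\kappa'$. Markov's inequality, applied to the nonnegative numbers $\hat\sigma(i)-\st(i)+D$, shows that a fraction at least $\theta/(1+\theta)-o(1)$ of $V[X]$ has $\hat\sigma(i)-\st(i)\le\theta D$. By \eqref{eq:shift}, these vertices satisfy
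\[
s_i-\hat\sigma(i)\ge(\kappa'-\theta\kappa-o(1))n\tau>D+1 .
\]
Together with \eqref{eq:manyR}, this shows that the sum in Lemma \ref{lem:switch} is at least $cn^\epsilon$ on $\cS$, outside an event of probability $o(1)$. Therefore $\PP[\cS]\to0$.
\end{proof}

\appendix

\section{Graphons With Two-Sided Increment Bounds}

In this appendix $w$ satisfies Assumption \ref{as:JLS}. We use the elementary bounds
\begin{equation}\label{eq:increment}
\alpha\min(d,z)z^{\alpha-1}\le z^\alpha-(z-d)_+^\alpha\le\min(d,z)z^{\alpha-1}\qquad(d,z>0).
\end{equation}
We set $w$ to zero on the curve $u=r_0(x)$, $x\in[0,1-\rho]$, and on its transpose. This does not change the law of $G$.

\begin{lemma}\label{lem:implies}
Assumption \ref{as:JLS} implies Assumption \ref{as:decay}, with the same $\alpha$.
\end{lemma}

\begin{proof}
By the Robinson property, $r_0$ is nondecreasing on $[0,1-\rho]$. Take $y<x$ in this interval with $d=x-y<\rho/2$, and put $\Delta=r_0(x)-r_0(y)$.

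If $\Delta>0$, let $u\downarrow r_0(y)$. Then $w(y,u)=0$, and the assumption with \eqref{eq:increment} gives $M_0^{-1}\Delta^\alpha\le M_0d\Delta^{\alpha-1}$. So $\Delta\le M_0^2d$.

Next let $u=r_0(y)-z_0$, where $0<z_0<\rho/2$. Divide $[y,x]$ into steps of length at most $z_0$, and add the lower bounds on the increments of $w(\cdot,u)$. This gives
\[
M_0(z_0+\Delta)^\alpha\ge w(x,u)\ge M_0^{-1}\alpha d\,(z_0+\Delta)^{\alpha-1}.
\]
Letting $z_0\to0$ yields $\Delta\ge\alpha d/M_0^2$.

Thus $r_0$ is increasing and bi-Lipschitz on $[0,1-\rho]$, with $r_0(1-\rho)=1$. By reflection, $\ell_0(y)=\inf\{u:w(y,u)>0\}$ is increasing and bi-Lipschitz on $[\rho,1]$, with $\ell_0(\rho)=0$. Let $0<x<1-\rho$. By the symmetry of $w$, we have $\ell_0(y)\le x$ for $y$ just below $r_0(x)$, and $\ell_0(y)\ge x$ for $y$ just above it. By continuity, $\ell_0(r_0(x))=x$ on $[0,1-\rho]$. In particular $r_0(0)=\rho$ and $\ell_0(1)=1-\rho$.

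Extend $r_0$ to a bijection $r$ of $\RR$ by setting $r(x)=x+\rho$ outside $[0,1-\rho]$. Then $r(x)-x\ge\rho$ and $\ell(1)-r(0)=1-2\rho>0$. For $x\le1-\rho$, the required bounds on $w(x,y)$ are part of the assumption. For $1-\rho<x\le y$, its reflected half gives $w(x,y)\asymp(x-\ell(y))^\alpha\asymp(r(x)-y)^\alpha$.
\end{proof}

\begin{lemma}\label{lem:hellinger}
Let $X\subset(\rho,1-\rho)$ be a closed interval. For $x\in X$ and small $h>0$, the function $u\mapsto\hel(w(x,u),w(x+h,u))$ is bounded by $Ch^\alpha$ and has integral at most $Ch^{1+\alpha}$.
\end{lemma}

\begin{proof}
Put $y=x+h$, $p=w(x,u)$ and $p'=w(y,u)$. Note that $\hel(p,p')\le|p-p'|$. For $u$ within a small fixed distance of $x$, the increment bounds based at the diagonal point $(u,u)$ give $w(u,u)-p\asymp|u-x|$ and $w(u,u)-p'\asymp|u-y|$. Hence $|p-p'|\le Ch$ on $[x,y]$, and this interval contributes $O(h^2)$. With the Robinson property, these bounds also give $1-p\ge c|u-x|$ for all $u$.

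For $y\le u<r(y)$, let $z=r(y)-u$. By \eqref{eq:increment}, $0\le p'-p\le C\min(h,z)z^{\alpha-1}\le Ch^\alpha$. Therefore
\[
\hel(p,p')\le(p'-p)^2\Big(\frac1{p'}+\frac1{1-p}\Big)\le C\min(h,z)^2z^{2\alpha-2}\Big(z^{-\alpha}+\frac1{u-x}\Big).
\]
The first term has integral $O(h^{1+\alpha})$. The second contributes $O(h^2\log(1/h))$ where $z\ge\rho/2$, and is at most a constant times the first elsewhere. For $u\ge r(y)$, both $p$ and $p'$ vanish. The range $u\le x$ follows by reflection.
\end{proof}

\section{The Limiting Integrals}\label{app:J}

\begin{proof}[Proof of Lemma \ref{lem:J}]
Put $a=\lambda\alpha$, $b=(1-\lambda)\alpha$ and
\[
F(z)=z^{a+1}(z+1)^b+(1-\lambda)z^{a+1}(z+1)^{b-1}.
\]
Differentiation gives $F'(z)=(1+\alpha)z^a(z+1)^b+(1-\lambda)(1-b)z^a(z+1)^{b-2}$. Hence
\begin{align*}
(1+\alpha)\int_{-1}^T\chi_\lambda(z_+^\alpha,(z+1)^\alpha)\,dz
&=\lambda T^{1+\alpha}+(1-\lambda)(T+1)^{1+\alpha}-F(T)\\
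&\quad+(1-\lambda)(1-b)\int_0^Tz^a(z+1)^{b-2}\,dz .
\end{align*}
In the first line on the right, the terms of orders $T^{1+\alpha}$ and $T^\alpha$ cancel, leaving $O(T^{\alpha-1})$. The last integral tends to the beta integral $\Gamma(1+a)\Gamma(1-\alpha)/\Gamma(2-b)$. This proves the formula for $J$.

By \eqref{eq:tilt} and \eqref{eq:klbounds}, the $\lambda$-derivative of the integrand is bounded on $[-1,0]$, and is at most $C(z+1)^\alpha\log^2(1+1/z)$ in absolute value for $z>0$. Both bounds are uniform in $\lambda$, so we may differentiate under the integral sign. At $\lambda=1$, \eqref{eq:tilt} and Euler's reflection formula give
\[
\int_\RR\kl(z_+^\alpha,(z+1)_+^\alpha)\,dz=-J'(1)=\frac{\Gamma(1+\alpha)\Gamma(1-\alpha)}{1+\alpha}=J_* .
\]
Finally, the duplication formula gives
\[
\frac{2^{1+\alpha}J(1/2)}{J_*}=\frac{\sqrt\pi}{\Gamma(\frac{1+\alpha}2)\,\Gamma(1-\frac\alpha2)} .
\]
The denominator is strictly log-convex in $\alpha$ and equals $\sqrt\pi$ at $\alpha=0$ and at $\alpha=1$. The ratio therefore exceeds one for $0<\alpha<1$.
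\end{proof}

\end{document}
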